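\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\n}{\mathbf n}
\newcommand{\bU}{\mathbf U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\artanh}{artanh}

\title{The Exact Pathwise Rate of a Markov Chain Approximation\\ of Sticky Diffusions on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basti, Berry and Camilli introduced a Markov chain with fixed time step $h$ for diffusions on a star graph with a sticky or Kirchhoff vertex, and proved that it converges in distribution. We determine its order of convergence. In the bounded-Lipschitz distance associated with the uniform metric on a bounded time interval, the error is of exact order $\sqrt h\log(1/h)$. The upper bound holds jointly for the path and for the occupation times of the vertices. The result covers all finite networks, with no commensurability condition on the edge lengths. We assume that on each edge the drift is bounded and Lipschitz, and that the diffusion coefficient is uniformly positive and bounded, with a bounded Lipschitz derivative.
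\end{abstract}

\section{Introduction}

A diffusion on a network moves as a one-dimensional diffusion along each edge and obeys a transmission condition at each vertex. The theory goes back to Freidlin--Wentzell \cite{fw} and Freidlin--Sheu \cite{fs}. Under a Kirchhoff condition the process spends no time at the vertex. Under a sticky condition it accumulates there a time proportional to its local time, which models a delay at the junction; see \cite{bc}.

To simulate such processes, Basti, Berry and Camilli \cite{bbc} proposed a nearest-neighbor chain with deterministic time step $h$, mesh of order $\sqrt h$, and geometric holding times at the vertex. Their main result, \cite[Theorem 3.2]{bbc}, is convergence in distribution to the sticky diffusion on a star of half-lines with a constant diffusion coefficient on each edge. The Kirchhoff case is \cite[Theorem 3.9]{bbc}. The proofs are by compactness and give no rate. In \cite[Remarks 3.6 and 3.7]{bbc}, bounded edges are discussed under a commensurability condition, and variable diffusion coefficients are left open.

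The best pathwise rates on networks that we know of come from embedding the chain in the diffusion. Anagnostakis \cite[Theorem 2.13]{a}, extending \cite{alv}, treats a chain with state-dependent time steps, for diffusions that are on natural scale on each edge and have general speed measures. He obtains Wasserstein bounds of every order below $1/2$ in the mesh, which corresponds to every order below $1/4$ in $h$. The exponent $1/4$ also appears for general diffusions on the line \cite{aku} and for random walks on a spider \cite{ccfr}. The error analyses of sticky schemes on the half-line in \cite{bh,jh} concern smooth functions of the position, not the law of the path. For Brownian motion on the line, by contrast, the theorem of Koml\'os, Major and Tusn\'ady \cite{kmt} gives the order $\sqrt h\log(1/h)$.

We show that this last order survives in the presence of sticky vertices, drift and cycles. Consider any finite network whose coefficients satisfy the regularity and ellipticity conditions (H1)--(H2) below. Then the chain $\widehat X^h$ and the diffusion $X$, started at the same grid point, satisfy
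\[
c\sqrt h\log\frac1h\le\inf_{\text{couplings}}\E\Bigl[1\wedge\sup_{t\le T}d(\widehat X^h_t,X_t)\Bigr]\le C\sqrt h\log\frac1h
\]
for small $h$. This doubles the exponent of \cite{a}, for a different chain and more regular coefficients. The same coupling controls the occupation times of the vertices, which are not continuous functionals of the path.

Coupling the driving noises is not enough, because the noise determines neither the edge chosen at a vertex nor the time spent there. Moreover, the holding times of the chain accumulate fluctuations of order $h^{1/4}$. We therefore write both laws as solutions of one linear system in an algebra of signed measures on paths, whose product is concatenation. The drift and the geometry of the network become bounded perturbations of a driftless star. At a sticky vertex, we offer excursions to both processes from a single Poisson stream indexed by real time, which prevents timing errors from accumulating.

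Several ingredients are borrowed. Pairing discrete and Brownian pieces by their duration, and then coupling their shapes, is an idea from the loop soup coupling of Lawler and Trujillo Ferreras \cite{lt}. Our auxiliary Lemma~\ref{lem:bridge} adapts the dyadic scheme of \cite{kmt}, in its form for bridges \cite{lt,dw}, and uses monotonicity in the boundary data as in \cite{ch}. At Kirchhoff vertices we use size-biased sampling of excursions \cite{ppy}. The lower bound is the classical argument of Erd\H os and R\'enyi \cite{er}.

Section~\ref{sec:prelim} describes the networks and the diffusions. Section~\ref{sec:scheme} defines the chain, states the theorem, and derives it from an edge estimate and a vertex estimate. The vertex estimate is proved in Section~\ref{sec:vertex}, first in the sticky and then in the non-sticky case. The remaining proofs are in the appendices.

\section{Networks and Diffusion Processes}\label{sec:prelim}

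Let $\Gamma$ be a connected network with a finite set $\mathcal V$ of vertices and finitely many edges $\Gamma^\iota$, $\iota\in\mathcal I$. Each edge is a half-line issued from a vertex or a compact interval joining two distinct vertices. (A loop can be split by a Kirchhoff vertex.) We write $d$ for the geodesic distance and $\mathcal I_v$ for the set of edges incident to $v$. An edge viewed from $v$ is parametrized so that $v$ has coordinate $0$.

Each vertex carries a stickiness parameter $\eta_v\ge0$ and positive weights $(\gamma_v^\iota)_{\iota\in\mathcal I_v}$ of sum one. On each edge we assume:
\begin{enumerate}
\item[\textbf{(H1)}] $b^\iota$ is bounded and Lipschitz.
\item[\textbf{(H2)}] $\sigma^\iota$ is bounded, $\inf\sigma^\iota>0$, and $\sigma^\iota$ has a bounded Lipschitz derivative.
\end{enumerate}
No compatibility between different edges is required. The diffusion $X$ is the continuous Feller process generated by $\mathcal Gf=\frac12\sigma^2f''+bf'$ with the vertex conditions
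\begin{equation}\label{eq:vertex}
\eta_v\,\mathcal Gf(v)=\sum_{\iota\in\mathcal I_v}\gamma_v^\iota\sigma^\iota(0)\,\partial_xf^\iota(0),\qquad v\in\mathcal V;
\end{equation}
see \cite[Theorem 3.1]{fw} and \cite{a,bc}.

As suggested in \cite[Remark 3.7]{bbc}, we pass to the intrinsic coordinate $\int_0^xdr/\sigma^\iota(r)$. The generator becomes $\frac12f''+\beta f'$, where $\beta=b/\sigma-\sigma'/2$ is bounded and Lipschitz on each edge, and the factor $\sigma^\iota(0)$ disappears from \eqref{eq:vertex}. This change of coordinates is bi-Lipschitz, so it only affects constants. We use it from now on and denote the intrinsic edge lengths by $\ell^\iota\in(0,\infty]$.

We shall use the following description of $X$ near a vertex $v$. Extend the edges of $\mathcal I_v$ to half-lines, and let $W$ be the driftless process on this star, started at $v$, with local time $\mathcal L$ at $v$. It spends time $\eta_v\mathcal L_t$ at $v$ during $[0,t]$. Indexed by local time, its excursions form a Poisson process of intensity $\n=\sum_\iota\gamma_v^\iota\n^\iota$, where $\n^\iota$ is It\^o's measure of positive Brownian excursions on the ray $\iota$; see \cite{bc} and \cite[Chapter XII]{ry}. With $\zeta$ for duration and $H$ for height, the normalization is
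\begin{equation}\label{eq:ito}
\n^\iota(H>x)=1/x,\qquad \n^\iota(\zeta>t)=\sqrt{2/(\pi t)}.
\end{equation}
On each edge put $\Phi(x)=\int_0^x\beta$ and $V=\frac12(\beta'+\beta^2)$. The function $V$ is bounded and measurable, and we set $V=0$ at the vertices. Let $\bar\beta_v=\sum_\iota\gamma^\iota_v\beta^\iota(0)$. Started at $v$, and until it meets another vertex, $X$ has density
\begin{equation}\label{eq:girsanov}
\exp\Bigl(\Phi(W_t)-\bar\beta_v\mathcal L_t-\int_0^tV(W_s)\,ds\Bigr)
\end{equation}
with respect to $W$. This is Girsanov's theorem combined with the It\^o formula of \cite{fs,bc} for $\Phi(W)$, which extends to piecewise $C^{1,1}$ functions by approximation. Likewise, inside an edge $X$ has density $\exp(\Phi(B_t)-\Phi(B_0)-\int_0^tV(B_s)\,ds)$ with respect to a Brownian motion $B$.

\section{Approximation of the diffusion process: the exact rate}\label{sec:scheme}

\subsection{Formulation of the scheme}

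Throughout,
\[
\delta=\sqrt h,\qquad L=\log(1/\delta),\qquad \eps=\delta L .
\]
The mesh is $a^\iota=\delta$ on a half-line and $a^\iota=\ell^\iota/\lceil\ell^\iota/\delta\rceil$ on a bounded edge. Thus $\delta-Ch\le a^\iota\le\delta$. The grid $\Gamma_h$ consists of the points $ja^\iota$ of all edges, and it contains $\mathcal V$. From a grid point $x$ inside an edge, the chain $(X_n^h)$ moves to $x\pm a^\iota$ with probabilities
\begin{equation}\label{eq:ppm}
p_\pm(x)=\tfrac12\bigl(1\pm\delta\beta^\iota(x)\bigr).
\end{equation}
From a vertex $v$ it moves to the first grid point of $\Gamma^\iota$ with probability $r_v\gamma_v^\iota$, where
\[
r_v=\frac{\delta}{\eta_v+\delta},
\]
and otherwise it stays at $v$. We set $\widehat X_t^h=X^h_{\lfloor t/h\rfloor}$. On a star of half-lines with constant $\sigma^\iota$, this is exactly the process of \cite{bbc}.

\subsection{Rate of convergence}

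For a path $\omega$, let $\mathcal O_t(\omega)=\bigl(\int_0^t\mathbf 1_{\{\omega_s=v\}}\,ds\bigr)_{v\in\mathcal V}$.

\begin{thm}\label{thm:main}
Assume \textup{(H1)--(H2)} and let $T>0$. There are constants $c,C,h_0>0$, depending only on $T$, the network, the coefficients and the vertex parameters, with the following property. Let $h<h_0$, and let $\widehat X^h$ and $X$ start at the same point $x\in\Gamma_h$.
\begin{enumerate}
\item[\rm(i)] There is a coupling such that
\[
\E\Bigl[1\wedge\sup_{t\le T}\Bigl(d(\widehat X^h_t,X_t)+\bigl|\mathcal O_t(\widehat X^h)-\mathcal O_t(X)\bigr|_\infty\Bigr)\Bigr]\le C\sqrt h\log\frac1h .
\]
\item[\rm(ii)] Every coupling satisfies
\[
\P\Bigl(\sup_{t\le T}d(\widehat X_t^h,X_t)\ge c\sqrt h\log\frac1h\Bigr)\ge c .
\]
\end{enumerate}
\end{thm}

The proof uses a large discount factor $\lambda$, which is fixed before $h$ is taken small. Unless stated otherwise, the constants $c,C$ may depend on $\lambda$. They never depend on $h$ or on the starting point. Lattice paths are interpolated linearly, each step taking time $h$, and $\overline X^h$ denotes the chain interpolated in this way.

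\paragraph{Measures on paths.}
We identify a path $\omega$ of finite duration $\zeta$ with the compact set $\{(t,\mathcal O_t(\omega),\omega_t):t\le\zeta\}$. Let $\Omega$ be the space of all nonempty compact subsets of $[0,\infty)\times[0,\infty)^{\mathcal V}\times\Gamma$. We give it the Hausdorff distance $D$ built on
\[
\max\bigl\{|t-t'|/\delta,\ |o-o'|_\infty,\ d(x,x')\bigr\}.
\]
Paths in a half-line or in a star are treated in the same way; on a half-line the coordinate $o$ is zero.

Define $\omega*\omega'$ as the union of $\omega$ and a translate of $\omega'$, in which $t$ and each component of $o$ are shifted by their maxima over $\omega$. For paths with matching endpoints this is concatenation. The operation is associative. It is $1$-Lipschitz in each argument, because the shifts defined by $\omega_1$ and $\omega_2$ are at distance at most $D(\omega_1,\omega_2)$.

We use the same symbol for the induced convolution of finite signed measures. Let $|\mu|$ be the total variation norm and let
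\[
\|\mu\|=\sup\{\mu(F):\ |F|\le1,\ F\text{ is $1$-Lipschitz for }D\}.
\]
Then
\begin{equation}\label{eq:algebra}
\|\mu\|\le|\mu|,\qquad \|\mu*\nu\|\le\min\{\|\mu\|\,|\nu|,\ |\mu|\,\|\nu\|\}.
\end{equation}
We write $\mathbf 1_v$ for the unit mass at the path of duration zero at $v$. We shall compare
\[
\bU_x=\int_0^\infty e^{-\lambda t}\,\P_x\bigl(X|_{[0,t]}\in\cdot\bigr)\,dt,
\qquad
\bU_x^h=h\sum_{n\ge0}e^{-\lambda nh}\,\P_x\bigl(\overline X^h|_{[0,nh]}\in\cdot\bigr).
\]

\paragraph{Positive bridges.}
For $x,y\ge0$, let $\mathbb B_t(x,y)$ be the law of the three-dimensional Bessel bridge from $x$ to $y$ of duration $t$, that is, of the Brownian bridge conditioned to stay positive. For integers $i,j\ge0$, let $\mathbb B_n^h(i,j)$ be the uniform law on the $n$-step nearest-neighbor paths from $ai$ to $aj$ in $a\mathbb Z$ that are positive at all intermediate times, when such paths exist. The next lemma is proved in Appendix~\ref{app:bridge}.

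\begin{lem}\label{lem:bridge}
For every $C_0$ there is $C$ such that the following holds for small $h$. Suppose that $\delta-C_0h\le a\le\delta$, that $a=\delta$ or $x\wedge y\le C_0$, and that
\[
nh\le2L,\qquad |i-j|\le C_0\sqrt{nL},\qquad |t-nh|\le C_0hL,\qquad |x-ai|+|y-aj|\le C_0\delta .
\]
Then $\mathbb B_t(x,y)$ and $\mathbb B_n^h(i,j)$ have a coupling with $\P(D>C\eps)\le C\delta^5$.
\end{lem}

\paragraph{Paths inside an edge.}
Fix an edge of length $\ell$ and drop the index $\iota$. We call $0$ and $\ell$ its \emph{ends}, and the other points \emph{inner}. If $\ell=\infty$, all terms involving the end $\ell$ are omitted. The map $\fold(y)=\operatorname{dist}(y,2\ell\mathbb Z)$ sends the half-line onto the edge and is $1$-Lipschitz. If $\ell=\infty$, it is the identity. We also apply it to paths and to measures on paths.

Define measures $K_t(x,y)$ as follows.
\begin{itemize}
\item If $x,y$ are inner, $K_t(x,y)\,dy$ is the law of Brownian motion from $x$ on $[0,t]$, restricted to paths that avoid the ends and finish in $dy$.
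\item If $x$ is inner and $y$ is an end, $K_t(x,y)\,dt$ is the law of Brownian motion from $x$ stopped on reaching an end, restricted to paths that stop at $y$ at a time in $dt$. Its time reversal is $K_t(y,x)$.
\item If $y$ is an end, $K_t(0,y)\,dt$ is defined in the same way, with $\frac12\n^\iota$ in place of the law of Brownian motion.
\end{itemize}
By It\^o's description of $\n^\iota$, for inner $y$ the measure $K_t(0,y)$ is also given by the first rule applied to $\frac12\n^\iota$. Put
\[
K(x,y)=\int_0^\infty e^{-\lambda t}K_t(x,y)\,dt,\qquad
K_\beta(x,y)=e^{\Phi(y)-\Phi(x)-\int_0^\zeta V(\omega_s)ds}\,K(x,y).
\]

For grid points $x,y$, consider the nearest-neighbor paths from $x$ to $y$ that avoid the ends at intermediate times. The path with no step is allowed if $x=y$ is inner. The measure $K^h(x,y)$ gives such a path with $n$ steps the mass $e^{-\lambda nh}2^{-n}$, multiplied by $\delta$, $1$ or $1/\delta$ according as none, one or both of $x,y$ are ends. We define $K_\beta^h(x,y)$ by replacing $2^{-n}$ with the product of the probabilities \eqref{eq:ppm}, using that formula at the ends as well.

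Finally, set
\[
E(x)=\int_0^\ell K_\beta(x,y)\,dy,\qquad E^h(x)=\delta\sum_{y\text{ inner}}K^h_\beta(x,y).
\]
Let $N$ and $N^h$ be the images under $\fold$ of the measures $K(0,0)$ and $K^h(0,0)$ of the half-line with mesh $a$. The measures $K_\beta(0,0)$ and $N$ are infinite, and their difference means
\begin{equation}\label{eq:difference}
K_\beta(0,0)-N=\tfrac12\fold\bigl[(f-1)e^{-\lambda\zeta}\n^\iota\bigr],\qquad f(e)=\mathbf 1_{\{H<\ell\}}\exp\Bigl(-\int_0^\zeta V(e(s))\,ds\Bigr).
\end{equation}
The next lemma is proved in Appendix~\ref{app:edge}.

\begin{lem}\label{lem:edge}
Let $\lambda$ be large enough and let $x$ be an inner grid point. Let $\mu$ be one of
\[
K_\beta(0,0)-N,\qquad K_\beta(0,\ell),\qquad K_\beta(x,0),\qquad E(0),\qquad E(x),
\]
and let $\mu^h$ be its discrete counterpart. Then $|\mu|+|\mu^h|\le C$ and $\|\mu-\mu^h\|\le C\eps$.
\end{lem}

\paragraph{Loops at a vertex.}
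Fix $v$ and drop it from $\eta,\gamma,r,\bar\beta$. Let $\tau_l$ be the inverse local time of $W$. Let $W^h$ be an interpolated chain on the same star, started at $v$. It is a symmetric walk of mesh $a^\iota$ on the ray $\iota$. From $v$ it enters that ray with probability $r^\iota$, and otherwise it stays. We assume that
\begin{equation}\label{eq:rates}
r^\iota=\gamma^\iota\delta/\eta+O(h)\quad\text{if }\eta>0,\qquad\quad
r^\iota=\gamma^\iota+O(\delta),\ \ \sum_\iota r^\iota=1\quad\text{if }\eta=0 .
\end{equation}
Folding each ray onto its edge, define
\begin{align*}
\Lambda_v&=\int_0^\infty\E\bigl[e^{-\lambda\tau_l};\ \fold W|_{[0,\tau_l]}\in\cdot\bigr]\,dl,\\
\Lambda_v^h&=r\delta\sum_{n\ge0}e^{-\lambda nh}\,\P\bigl(\fold W^h|_{[0,nh]}\in\cdot,\ W^h_{nh}=v\bigr).
\end{align*}
By \eqref{eq:ito}, $|\Lambda_v|=(\eta\lambda+\sqrt{2\lambda})^{-1}$. The next lemma is proved in Section~\ref{sec:vertex}.

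\begin{lem}\label{lem:vertex}
If \eqref{eq:rates} holds and $\lambda$ is large enough, then $\|\Lambda_v-\Lambda_v^h\|\le C\eps$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a linear system for the diffusion.}
For $\iota\in\mathcal I_v$, let $v_\iota$ be the other end of the edge. Let $(e_s)$ be the excursions of $W$, indexed by local time. With $f$ as in \eqref{eq:difference}, put
\[
Z_{s,l}=e^{-\bar\beta(l-s)}\prod_{s<u\le l}f(e_u).
\]
Define $\Lambda_v'$ like $\Lambda_v$, with the additional weight $Z_{0,l}$. It is finite for large $\lambda$, since
$\E[e^{-\lambda\tau_l}Z_{0,l}]\le\exp\bigl(l|\bar\beta|-l\sqrt{2(\lambda-\|V\|_\infty)}\bigr)$.

At a given time, a path from $v$ has either met another vertex already, or is at $v$, or is inside an excursion from $v$. By \eqref{eq:girsanov}, the compensation formula and the strong Markov property,
\[
\bU_v=\Lambda'_v*\Bigl(\eta\mathbf 1_v+\sum_\iota2\gamma^\iota\bigl[E^\iota(0)+K^\iota_\beta(0,\ell^\iota)*\bU_{v_\iota}\bigr]\Bigr).
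\]
Now apply the Mecke formula for Poisson processes to the telescoping identity
\[
Z_{0,l}=1+\sum_{s\le l}(f(e_s)-1)Z_{s,l}-\bar\beta\int_0^lZ_{s,l}\,ds .
\]
It gives $\Lambda_v'=\Lambda_v+\Lambda_v*\mathbf M_{vv}*\Lambda_v'$, where
\[
\mathbf M_{vv}=-\bar\beta\,\mathbf 1_v+\sum_\iota2\gamma^\iota\bigl(K^\iota_\beta(0,0)-N^\iota\bigr).
\]
Set $\mathbf M_{vu}=\sum_{\iota:v_\iota=u}2\gamma^\iota K_\beta^\iota(0,\ell^\iota)$ for $u\ne v$, and $\mathbf R_v=\eta\mathbf 1_v+\sum_\iota2\gamma^\iota E^\iota(0)$. We obtain
\begin{equation}\label{eq:system}
\bU_v=\Lambda_v*\Bigl(\mathbf R_v+\sum_{u\in\mathcal V}\mathbf M_{vu}*\bU_u\Bigr).
\end{equation}

\emph{Step 2: the same system for the chain.}
Let $\hat\gamma^\iota=\gamma^\iota/(1+\delta\beta^\iota(0))$, so that $r\gamma^\iota=2r\hat\gamma^\iota p_+(0)$. Let $\varrho=1-r+r\sum_\iota\hat\gamma^\iota$ and $r^\iota=r\hat\gamma^\iota/\varrho$. Then \eqref{eq:rates} holds, and
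\[
\frac{\varrho-1}{r\delta}=-\bar\beta+O(\delta).
\]
Let $\mathbf S$ be the unit mass at the path that stays at $v$ for time $h$, and put
\[
\mathbf C=\varrho^{-1}\Bigl((1-r)e^{-\lambda h}\mathbf S+r\delta\sum_\iota2\hat\gamma^\iota N^{h,\iota}\Bigr).
\]
This is the discounted and folded law of $W^h$ up to its first return to $v$. Hence $|\mathbf C|<1$ and $\Lambda_v^h=r\delta\sum_{k\ge0}\mathbf C^{*k}$.

Decomposing $X^h$ at the first index $n\ge1$ at which it is at a vertex gives $\bU_v^h=\varrho\,\mathbf C*\bU_v^h+r\delta\,\mathbf T$, where
\[
\mathbf T=(\eta+\delta)\mathbf 1_v+\sum_\iota2\hat\gamma^\iota\Bigl[E^{h,\iota}(0)+\bigl(K_\beta^{h,\iota}(0,0)-N^{h,\iota}\bigr)*\bU_v^h+K_\beta^{h,\iota}(0,\ell^\iota)*\bU^h_{v_\iota}\Bigr].
\]
Thus $\bU_v^h-\mathbf C*\bU_v^h=\varrho^{-1}\bigl((\varrho-1)\bU_v^h+r\delta\,\mathbf T\bigr)$. Summing the geometric series and collecting terms,
\begin{equation}\label{eq:system-h}
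\bU_v^h=\Lambda_v^h*\varrho^{-1}\Bigl(\frac{\varrho-1}{r\delta}\bU_v^h+\mathbf T\Bigr)
=\Lambda_v^h*\Bigl(\mathbf R_v^h+\sum_{u\in\mathcal V}\mathbf M^h_{vu}*\bU_u^h\Bigr).
\end{equation}
By Lemma~\ref{lem:edge}, $\mathbf R_v^h$ and $\mathbf M_{vu}^h$ have bounded total variation and are within $C\eps$ of $\mathbf R_v$ and $\mathbf M_{vu}$ for $\|\cdot\|$.

\emph{Step 3: comparison.}
For large $\lambda$, the norms $|\mathbf M_{vu}|$ are finite and nonincreasing in $\lambda$, while $|\Lambda_v|\to0$. Fix $\lambda$ so that both lemmas apply and $|\Lambda_v|\sum_u|\mathbf M_{vu}|\le\frac12$ for all $v$. In matrix notation, \eqref{eq:system} and \eqref{eq:system-h} give
\[
\bU-\bU^h=\Lambda*\mathbf M*(\bU-\bU^h)+\Lambda*\bigl(\mathbf R-\mathbf R^h+(\mathbf M-\mathbf M^h)*\bU^h\bigr)+(\Lambda-\Lambda^h)*(\mathbf R^h+\mathbf M^h*\bU^h).
\]
We have $|\bU_x^h|=h/(1-e^{-\lambda h})\le C$. So \eqref{eq:algebra} and Lemma~\ref{lem:vertex} yield $\max_v\|\bU_v-\bU_v^h\|\le C\eps$.

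If $x$ is inside an edge from $v$ to $u$, then $\bU_x=E(x)+K_\beta(x,0)*\bU_v+K_\beta(x,\ell)*\bU_u$, and the same identity holds for the chain. Lemma~\ref{lem:edge}, applied from both ends, gives
\begin{equation}\label{eq:resolvent}
\sup_{x\in\Gamma_h}\|\bU_x-\bU_x^h\|\le C\eps .
\end{equation}

\emph{Step 4: removal of the discount.}
After normalization, $\bU_x$ is the law of $X$ up to an independent exponential time $\zeta$. Similarly, $\bU^h_x$ is the law of $\overline X^h$ up to an independent time $\zeta^h$ distributed as $h\lfloor\zeta/h\rfloor$. By \eqref{eq:resolvent} and Kantorovich--Rubinstein duality, these laws have a coupling with $\E[D\wedge2]\le C\eps$. The path $\overline X^h$ has speed at most $1/\delta$. Hence, at every time $t\le\zeta\wedge\zeta^h$, both the positions and the occupation times differ by at most $2D$.

Let $F$ be a function of $(\omega_t,\mathcal O_t(\omega))_{t\le T}$ that is bounded by $1$ and $1$-Lipschitz for the uniform metric. Let $\chi(t)=1\wedge(t-T)^+$. Since $|\zeta-\zeta^h|\le\delta D$,
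\[
\bigl|F(X)\chi(\zeta)-F(\overline X^h)\chi(\zeta^h)\bigr|\le C(D\wedge2).
\]
Moreover, $\E\chi(\zeta)>0$ and $\E\chi(\zeta^h)=\E\chi(\zeta)+O(h)$. By independence, $|\E F(X)-\E F(\overline X^h)|\le C\eps$. A second use of duality proves (i) with $\overline X^h$ in place of $\widehat X^h$.

The two interpolations are within distance $\delta$. Their occupation times of $v$ differ by at most $h$ times the number of departures from $v$. To bound this number, take a smooth function of $d(\cdot,v)$ that equals $d(\cdot,v)$ near $v$ and is constant outside a small neighborhood of $v$. Its mean increment is at least $-Ch$ away from $v$, and each departure increases it by at least $\delta/2$. So the mean number of departures up to time $T$ is at most $C/\delta$, and (i) follows.

\emph{Step 5: the lower bound.}
Let $\rho=\frac14(1\wedge\min_\iota\ell^\iota)$ and $\tau=\inf\{t:d(X_t,\mathcal V)\ge\rho\}$. From a point within distance $\rho$ of a vertex, $X$ reaches that vertex or distance $\rho$ before time $T/4$ with probability bounded below. From a vertex, $\tau\le T/4$ has positive probability by \eqref{eq:girsanov}. Hence $\inf_x\P_x(\tau\le T/2)>0$.

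After $\tau$, and until it has moved by $\rho$, the process is a Brownian motion $B$ plus a bounded drift. With probability tending to one, it moves by less than $\rho$ during $[\tau,\tau+\delta]$. Let $m=\lfloor L/10\rfloor$. This time interval contains $\lfloor1/(m\delta)\rfloor$ disjoint blocks of length $mh$. Independently on each block, $B$ increases by at least $3m\delta$ with probability at least $e^{-5m}\ge\sqrt\delta$. With probability tending to one, this happens on some block. On that block $\widehat X^h$ moves by at most $m\delta$, whatever the coupling. Therefore
\[
2\sup_{t\le T}d(\widehat X_t^h,X_t)\ge3m\delta-\|\beta\|_\infty mh-m\delta\ge m\delta,
\]
which proves (ii).
\end{proof}

\begin{rem}[Locally Lipschitz drifts]
In \cite{bbc} the drift is bounded and only locally Lipschitz, and $X_0^h=x_h\to x$. Freeze the drift outside a large ball. By compact containment \cite[Lemma 3.3]{bbc}, this changes the laws on $[0,T]$ by an arbitrarily small amount in total variation, uniformly in $h$. Hence, for every $\alpha>0$, the chain and the diffusion started at $x_h$ can be coupled so that
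\[
\P\Bigl(\sup_{t\le T}d(\widehat X_t^h,X_t)>C_\alpha\sqrt h\log\frac1h\Bigr)\le\alpha
\]
for small $h$. The law of a Feller process depends continuously on its starting point, so this contains \cite[Theorems 3.2 and 3.9]{bbc}.
\end{rem}

\begin{rem}[Wasserstein distance]
On a compact network the truncation in (i) is immaterial. The $1$-Wasserstein distance for the uniform metric then has exact order $\sqrt h\log(1/h)$. In general, a large displacement has to take place inside a half-line. The exponential martingale inequality thus bounds the probability of a displacement $u$ before time $T$ by $Ce^{-cu^2}$, for both processes. Truncating at $u=C\sqrt L$ gives the Wasserstein bound $C\sqrt h\log^{3/2}(1/h)$. We make no claim about the sharp $p$-Wasserstein rate for $p>1$, or about uniformity of the constants as $\eta_v\downarrow0$.
\end{rem}

\section{The vertex estimate}\label{sec:vertex}

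We prove Lemma~\ref{lem:vertex}. Folding does not increase $D$, so we work on the star. Let $u_k=\binom{2k}k4^{-k}$. An excursion of the symmetric walk has $2k$ steps with probability $f_k=u_{k-1}-u_k=u_{k-1}/(2k)$. We use Wallis' inequalities
\begin{equation}\label{eq:wallis}
k\le\frac1{\pi u_k^2}\le k+\frac12,\qquad k\ge0 .
\end{equation}

\subsection{The sticky case $\eta>0$}

\emph{A common stream of excursions.}
Let $I_s=0$ if $s\in(g,g+\zeta]$ for an excursion of $W$ with starting time $g$ and duration $\zeta$, and let $I_s=1$ otherwise. Use the filtration of the excursion process, time-changed by $\mathcal L$, so that each excursion is revealed when it starts. Then $I$ is predictable. Indexed by their starting times, the excursions have compensator $d\mathcal L_s\,\n=\eta^{-1}I_s\,ds\,\n$.

At the times when $I_s=0$, add the points of an independent Poisson process of intensity $\eta^{-1}ds\,\n$. The resulting point process $\Pi$ has the deterministic compensator $\eta^{-1}ds\,\n$, so it is Poisson \cite[Theorem II.4.8]{js}. The process $W$ performs exactly those points $(s,e)$ of $\Pi$ for which $I_s=1$.

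Let $t_k=2h/(\pi u_k^2)$. Then $\n(\zeta>t_k)=u_k/\delta$, and $2kh\le t_k\le(2k+1)h$ by \eqref{eq:wallis}. Call an excursion \emph{long} if $\zeta>t_0$, and \emph{short} otherwise. Mark each point with $\zeta\in(t_{k-1},t_k]$ by a \emph{partner}, which is a uniform lattice excursion of $2k$ steps on the same ray. If $kh\le L$, we couple the two by Lemma~\ref{lem:bridge}. The partner of a long excursion has exactly the law of an excursion of the symmetric walk.

The numbers of long points on the various rays in the slot $(nh,(n+1)h]$ are independent Poisson variables with means $\gamma^\iota\delta/\eta$. Using only these numbers and independent randomness, choose $\xi_n\in\mathcal I_v\cup\{\emptyset\}$ with $\P(\xi_n=\iota)=r^\iota$. Call the slot \emph{regular} if it has no long point and $\xi_n=\emptyset$, or if it has exactly one long point and this point lies on the ray $\xi_n$. By \eqref{eq:rates}, we can arrange that a slot is irregular with probability $O(h)$. The mean number of long points in a slot, counted on the event that it is irregular, is then also $O(h)$.

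If $W^h_{nh}=v$ and $\xi_n=\emptyset$, let $W^h$ stay for one step. If $W^h_{nh}=v$ and $\xi_n\neq\emptyset$, let it perform the partner of the long point when the slot is regular, and an independent walk excursion on the ray $\xi_n$ otherwise. This gives $W^h$ the required law. For $s$ in the $n$th slot, put $I_s^h=\mathbf 1_{\{W^h_{nh}=v\}}$. We add the marks to the filtration and reveal the auxiliary variables of each slot at its end. Then $I^h$ is predictable.

\medskip\noindent\emph{The time of disagreement.}
Set
\[
\mathcal M=\int_0^\infty e^{-\lambda s}\,\P(I_s\ne I_s^h)\,ds .
\]
A long point of a regular slot with $I_s=I_s^h=1$ is used by both processes. We call these two excursions \emph{matched}. Every other excursion of $W$ or $W^h$ is short, or comes from an irregular slot, or comes from a long point with $I_s\ne I_s^h$. We call the excursions that are neither matched nor short \emph{unmatched}.

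Let $\bar\n$ be the sum of the restriction of $\n$ to long excursions and the corresponding intensity of partners. By \eqref{eq:ito} and the gambler's ruin formula, with an absolute constant $C$,
\begin{equation}\label{eq:nbar}
\bar\n(\zeta>t)\le Ct^{-1/2},\qquad\bar\n(H>x)\le2\min\{1/x,1/\delta\}.
\end{equation}
Let $\varphi\ge0$ be a function of the excursion. For $1\le\lambda\le1/h$,
\begin{equation}\label{eq:unmatched}
\E\sum_{\text{unmatched }e}e^{-\lambda g(e)}\varphi(e)\le C_*(\delta+\mathcal M)\,\bar\n(\varphi),
\end{equation}
where $g(e)$ is the starting time and $C_*$ does not depend on $\lambda$. Indeed, given the rays, irregularity is independent of the shapes of the excursions. So irregularity of the $n$th slot contributes at most $Ch\,e^{-\lambda nh}\,\delta\bar\n(\varphi)$. The long points with $I_s\ne I_s^h$ are counted by the compensation formula.

For a matched pair, the two intervals on which $I$ and $I^h$ vanish have a symmetric difference of length at most $3h$. Long points arrive at rate $1/(\eta\delta)$. All other times of disagreement lie in short or unmatched excursions. Hence
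\[
\mathcal M\le\frac{Ch}{\delta}+\eta^{-1}\n(\zeta;\zeta\le t_0)+C_*(\delta+\mathcal M)\,\bar\n(\zeta\wedge\lambda^{-1}).
\]
The first two terms are $O(\delta)$. By \eqref{eq:nbar}, $\bar\n(\zeta\wedge\lambda^{-1})\le C\lambda^{-1/2}$ with an absolute constant. For large $\lambda$ we conclude that
\begin{equation}\label{eq:mismatch}
\mathcal M\le C\delta .
\end{equation}

\medskip\noindent\emph{The distance between the paths.}
By the Markov property under $\n$ at height $\eps$, we have $\n(H>\eps,\ \zeta\le t_0)\le2\eps^{-1}e^{-L^2/2}$. Combine this with Lemma~\ref{lem:bridge}. Outside an event of probability $O(\delta)$, among the points of $\Pi$ in $[0,L]$, every short excursion has height at most $\eps$, and every long excursion with $\zeta\le L$ is within $C\eps$ of its partner.

Work outside this event. Let $t\le L$ lie in the $n$th slot, with $I_t=I_t^h=1$. All excursions of $W$ that start before $t$ then have duration at most $L$. If we flatten the short and unmatched excursions, the two paths consist of paired excursions whose starting times differ by at most $h$, and they stay at $v$ in between. Their occupation times differ by at most $\int_0^t|I_s-I^h_s|\,ds+h\nu_t$, where $\nu_t$ is the number of excursions of $W^h$ that start before $t$. Therefore
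\[
2\wedge D\bigl(W|_{[0,t]},W^h|_{[0,nh]}\bigr)\le C\eps+C\sum_{\substack{\text{unmatched }e\\ g(e)\le t}}(H(e)\wedge1)+\int_0^t|I_s-I_s^h|\,ds+h\nu_t .
\]
Take expectations and integrate against $e^{-\lambda t}dt$. By \eqref{eq:nbar}, $\bar\n(H\wedge1)\le CL$, and also $\E\nu_t\le C(t+h)/\delta$. In view of \eqref{eq:unmatched} and \eqref{eq:mismatch}, the result is at most $C\eps$. Finally,
\begin{align*}
\Lambda_v(F)&=\eta^{-1}\int_0^\infty e^{-\lambda t}\,\E\bigl[I_tF(W|_{[0,t]})\bigr]\,dt,\\
\Lambda^h_v(F)&=\bigl(\eta^{-1}+O(\delta)\bigr)\int_0^\infty e^{-\lambda t}\,\E\bigl[I^h_tF(W^h|_{[0,h\lfloor t/h\rfloor]})\bigr]\,dt .
\end{align*}
The times $t>L$ and the event $I_t\ne I_t^h$ contribute $O(\delta)$. This proves Lemma~\ref{lem:vertex} for $\eta>0$.\qed

\subsection{The non-sticky case $\eta=0$}

We first replace the weights $\gamma^\iota$ of $W$ by $r^\iota$. This can be done by changing the ray of each excursion independently with probability $O(\delta)$. By the Mecke formula, the cost in $\|\cdot\|$ is at most
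\[
C\delta+C\delta\,|\Lambda_v|^2\,\n(H\wedge1;H>\delta)\le C\eps .
\]
From now on, paired excursions are placed on the same ray.

Under $\Lambda_v$, the duration has density $e^{-\lambda t}(2\pi t)^{-1/2}$, and given the duration the radial part is a reflected Brownian bridge. Under $\Lambda^h_v$, the duration $2mh$ has mass $\delta u_me^{-2\lambda mh}$, and the radial part is a reflected walk bridge. By \eqref{eq:wallis},
\[
\Bigl|\delta u_m-\int_{2mh}^{2(m+1)h}\frac{dt}{\sqrt{2\pi t}}\Bigr|\le C\delta(m+1)^{-3/2}.
\]
It therefore suffices to couple the two bridges so that $\P(D>C\eps)\le C\delta$ whenever $2mh\le t<2(m+1)h$ and $t\le L$.

\medskip\noindent\emph{One splitting step.}
In each bridge, select the excursion that contains an independent uniform time. Given its position, the excursion and the two remaining bridges are independent and have their usual laws.

In a Brownian bridge of duration $t$, the start $s$ and the length $z$ of this excursion have a density proportional to $z\cdot s^{-1/2}z^{-3/2}(t-z-s)^{-1/2}$. Thus $z=tU^2$ and $s=(t-z)\mathsf A$, where $U$ is uniform on $[0,1]$ and $\mathsf A$ is an independent arcsine variable.

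In a walk bridge of $2m\ge2$ steps, the excursion starts at step $2i$ and has $2k$ steps with probability $kf_ku_iu_{m-k-i}/(mu_m)$. Recall that $\sum_iu_iu_{m'-i}=1$ and $kf_k=ku_k-(k-1)u_{k-1}$. Hence $\P(k\le j)=ju_j/(mu_m)$ and, given $m'=m-k$, the index $i$ has law $u_iu_{m'-i}$.

By \eqref{eq:wallis}, $j-\frac12\le\pi(ju_j)^2\le j$. The quantile coupling of $k$ and $U$ thus gives $|k-mU^2|\le\frac32$.

Next let $\alpha_R(y)=\pi^{-1}(R^2-y^2)^{-1/2}$, which is the density of $R(2\mathsf A-1)$. By \eqref{eq:wallis}, the mass function of $y=i-m'/2$ lies between $\alpha_{(m'+1)/2}(y)$ and $\alpha_{m'/2}(y)$. These densities increase with $|y|$. Comparing sums with integrals, we obtain for $x\ge0$
\[
\P\bigl(\tfrac{m'+1}2|2\mathsf A-1|\le x-1\bigr)\le\P(|y|\le x)\le\P\bigl(\tfrac{m'}2|2\mathsf A-1|\le x+1\bigr).
\]
Both laws are symmetric, so the quantile coupling gives $|i-m'\mathsf A|\le\frac32$.

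Thus the selected excursions divide their time intervals in the same proportions, up to an error of at most $9h$ in the position of each discrete endpoint. This holds whatever the two durations are.

\medskip\noindent\emph{Iteration.}
Pair the selected excursions. Repeat the construction with fresh variables on the two left bridges and on the two right bridges, and stop when the discrete bridge has no step. Up to $9h$, each new endpoint is the same convex combination of the old endpoints in the two paths. So the timing error grows by at most $9h$ per generation.

Since $\E k\ge\max\{1,m/3-3/2\}\ge m/9$, the mean number of steps left after $g$ generations is at most $2m(8/9)^g$. With probability at least $1-\delta$, the construction therefore ends within $CL$ generations.

In that case, every discrete excursion has a Brownian partner whose endpoints are within $ChL$ of its own. The rest of the Brownian path consists of at most $m+1$ bridges. Each has duration at most $ChL$ and lies within time $ChL$ of a visit of the walk to $v$. Given the endpoints, all the shapes are independent. Couple the paired excursions by Lemma~\ref{lem:bridge}. Each remaining bridge has height at most $C\eps$ with probability at least $1-\delta^5$. Since $m\le L/h$, a union bound completes the proof of Lemma~\ref{lem:vertex}.\qed

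\appendix

\section{Proof of the coupling of positive bridges}\label{app:bridge}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
We measure time in units of $h$ and space in units of $\delta$, and we take $a=\delta$ until the last step. All durations are at most $e^{3L}$, and we seek an error $CL$. Call a probability \emph{negligible} if it is at most $Ce^{-20L}$.

Let $g_t$ be the Gaussian kernel, and let $\mathsf p_n$ be the mass function of the symmetric walk after $n$ steps. For positive arguments put
\[
q_t(x,y)=g_t(x-y)-g_t(x+y),\qquad\mathsf k_n(i,j)=\mathsf p_n(i-j)-\mathsf p_n(i+j).
\]
Put also $q_t(0,y)=q_t(y,0)=(y/t)g_t(y)$ and $\mathsf k_n(0,j)=\mathsf k_n(j,0)=(j/n)\mathsf p_n(j)$.

\medskip\noindent\emph{Step 1: dependence on the endpoints.}
For $z>0$,
\[
\Psi_t(x,z):=\partial_z\log q_t(x,z)=\frac{x-z}t+\psi_t(x,z),\qquad\psi_t(x,z)=\frac{2x/t}{e^{2xz/t}-1},
\]
with $\psi_t(0,z)=1/z$. The function $z\psi_t(x,z)$ is at most $1$ and nonincreasing in both variables. Also, $\Psi_t(x,z)=(x/t)\coth(xz/t)-z/t$ is nondecreasing in $x$.

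The value at time $s$ of a Bessel bridge from $x$ to $y$ has a density proportional to $q_s(x,z)q_{t-s}(y,z)$. By comparison of likelihood ratios, each of its quantiles is nondecreasing in $x$ and $y$, and increases by at most $c$ when both are increased by $c$. The quantiles are therefore $1$-Lipschitz in $(x,y)$ for the maximum norm. Sampling at dyadic times with common uniform variables couples two Bessel bridges of equal duration within $\max\{|x-x'|,|y-y'|\}$.

\medskip\noindent\emph{Step 2: tail bounds.}
A free bridge of duration $t$ with endpoints at least $1$ stays positive with probability at least $1/(1+t)$. For Brownian motion this probability is $1-e^{-2xy/t}$. For the walk we may assume $i\le j$, and then some cyclic shift of the increments has nonnegative partial sums.

Gaussian bounds and Hoeffding's inequality for sampling without replacement now give a constant $A\ge2$ for which each of the following fails with negligible probability.
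\begin{enumerate}
\item[(a)] At a given time, a positive bridge of either kind, with duration $m$ and endpoints at least $1$, is within $\frac A2\sqrt{mL}$ of the line joining its endpoints.
\item[(b)] A positive walk bridge $S$ with $i,j\ge1$ and $|i-j|\le2C_0\sqrt{nL}$ satisfies $|S_k-S_{k'}|\le A\sqrt{|k-k'|L}$ for all integers $k,k'$.
\item[(c)] Given $C'$, a Bessel bridge with $|x-y|\le t+C'L$ oscillates by at most $CL$ on every time interval of length at most $C'L$.
\end{enumerate}
In (c), endpoints below $1$ are covered by Step 1.

\medskip\noindent\emph{Step 3: one midpoint.}
Let $m\ge C_1L$ with $C_1$ large, and let $i,j\ge1$ have the parity of an $m$-step bridge, with $|i-j|\le A\sqrt{mL}$. Put $m_1=\lfloor m/2\rfloor$, $m_2=m-m_1$ and $R=2A\sqrt{mL}\le m/20$. Let $Z$ and $Y$ be the values at time $m_1$ of the positive walk bridge and of the Bessel bridge from $i$ to $j$ of duration $m$. We show that their quantile coupling satisfies
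\begin{equation}\label{eq:midpoint}
\P(|Z-Y|>c_m+3)\le C(m+1)e^{-20L},\qquad c_m=C(1+R^3/m^2),
\end{equation}
with an absolute constant in $c_m$.

Let $k\in\{m_1,m_2\}$, and let $z\ge2$ be an integer with $|z-i|\le R$ and $z+i+k$ odd. We claim that
\begin{equation}\label{eq:ratio}
\Psi_k(i,z+c_m)\le\frac12\log\frac{\mathsf k_k(i,z+1)}{\mathsf k_k(i,z-1)}\le\Psi_k(i,z-c_m),
\end{equation}
where the right side is $+\infty$ if $z\le c_m$. The identity $\mathsf p_k(w\pm1)=\mathsf p_{k+1}(w)\bigl(1\mp\frac w{k+1}\bigr)$ shows that the middle term is $\artanh\mu$, where
\[
\mu=\frac{i-z}{k+1}+\frac{2i/(k+1)}{e^\Theta-1},\qquad\Theta=\log\frac{\mathsf p_{k+1}(z-i)}{\mathsf p_{k+1}(z+i)}\in(0,\infty].
\]
When $\Theta$ is finite, the same identity gives $\Theta=\sum_w2\artanh\frac w{k+2}$, where $w$ runs from $|z-i|+1$ to $z+i-1$ in steps of $2$. Since $\sum_ww=iz$, we always have $\Theta\ge2iz/(k+2)$. There are two cases.
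\begin{itemize}
\item If $i\wedge z>R$, then $2iz/(k+2)\ge4A^2L$. Both $\psi_k(i,z)$ and the second term of $\mu$ are $O(1/k)$. We set $z'=z$.
\item If $i\wedge z\le R$, then $z+i\le3R\le k/2$, so $\Theta\le(2iz/k)(1+9R^2/k^2)$. We define $z'$ by $\Theta=2iz'/k$.
\end{itemize}
In both cases, for large $L$,
\[
\mu=\frac{i-z}k+\psi_k(i,z')+O(1/k),\qquad|z'-z|\le C(1+R^3/m^2),\qquad z'\ge1.9 .
\]
In particular $|\mu|\le3/4$, so $\artanh\mu-\mu$ lies between $0$ and $\mu^3$. With $\vartheta=(1+R^3/m^2)/k$, we get
\[
-C\vartheta\le\artanh\mu-\frac{i-z}k-\psi_k(i,z')\le C\vartheta+4\psi_k(i,z')^3 .
\]
By Step 1, if $z'>4$ then
\[
\psi_k(i,z')+4\psi_k(i,z')^3\le(1+4/z')\,\psi_k(i,z')\le\psi_k(i,z'-4).
\]
Choosing $c_m\ge|z-z'|+4+Ck\vartheta$ proves \eqref{eq:ratio}. The same holds with $j$ in place of $i$.

Let $Y^\pm$ be $Y\pm(c_m+2)$, rounded to the nearest integer with the parity of $Z$. Let $\mathcal W$ be the interval of radius $R/2$ around $(m_2i+m_1j)/m$. For large $C_1$ we have $c_m+3\le R/4$. By (a), the variables $Z$ and $Y^\pm$ then lie outside $\mathcal W$ with negligible probability.

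The density of $Y$ has the decreasing logarithmic derivative $\Psi(z)=\Psi_{m_1}(i,z)+\Psi_{m_2}(j,z)$. Consider the ratio of the masses at $z+1$ and $z-1$. For $Y^+$ it is at least $e^{2\Psi(z-c_m)}$, unless the mass at $z-1$ vanishes. For $Y^-$ it is at most $e^{2\Psi(z+c_m)}$. By \eqref{eq:ratio}, the ratio for $Z$ lies between these two values on the positive part of $\mathcal W$. Hence the laws of $Y^-,Z,Y^+$, conditioned on $\mathcal W$, are increasing in the likelihood ratio order, and so in the stochastic order.

Removing the conditioning changes distribution functions by a negligible amount. Under the quantile coupling, for each $z$, the events $\{Z\le z,\ Y>z+c_m+3\}$ and $\{Z\ge z,\ Y<z-c_m-3\}$ therefore have negligible probability. Summing over the at most $m+1$ values of $Z$ gives \eqref{eq:midpoint}.

\medskip\noindent\emph{Step 4: the dyadic construction.}
Suppose first that $t=n$, $x=i\ge1$ and $y=j\ge1$. Bisect $[0,n]$ at integer times until the pieces are shorter than $C_1L$. At each new time, sample the walk $S$ and the Bessel bridge from their conditional laws with the same uniform variable.

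Apply \eqref{eq:midpoint} with the endpoints of the walk on the current piece, and then use Step 1 to pass to the endpoints of the Bessel bridge. The error at the new time exceeds the larger of the two endpoint errors by at most $c_m+3$. By (b) and a union bound, this holds at every bisection with probability at least $1-Cn^2e^{-20L}$.

Along a nested sequence of pieces the lengths $m$ decrease geometrically, so the total error is at most
\[
C\sum\bigl(1+L^{3/2}m^{-1/2}\bigr)\le C(\log n+L)\le CL .
\]
On the final pieces the walk oscillates by at most $C_1L$, and the Bessel bridge by at most $CL$ by (c). This gives the required coupling.

\medskip\noindent\emph{Step 5: the general case.}
If $n\le2C_0L+4$, then by (c) both paths stay within $CL$ of $i$, and any coupling works. Otherwise, remove the forced first step if $i=0$ and the forced last step if $j=0$, and apply Step 4. It remains to couple two Bessel bridges whose endpoints and durations differ by at most $CL$. Run the longer one until the remaining durations agree. By (c) it has moved by at most $CL$, and Step 1 applies.

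Finally, return to the original units. If $a\ne\delta$, changing the mesh from $\delta$ to $a$ moves the walk by at most $C_0h\max S$. By (b), this is at most $Ch\bigl(i\wedge j+\sqrt{nL}+L\bigr)\le C\eps$.
\end{proof}

\section{Proof of the edge estimate}\label{app:edge}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
We keep the notation $g,q,\mathsf p,\mathsf k$ of Appendix~\ref{app:bridge}. If $x$ is an end, put $x_h=x$. If $x$ is inner, $x_h$ denotes any inner grid point within $2\delta$ of $x$.

For $x_h=ai$, $y_h=aj$ and $t>0$, let $n=n(t)$ be the integer with the parity of $i+j$ such that $nh\le t<(n+2)h$. Let $K_t^h(x_h,y_h)$ be the $n$-step part of $K^h(x_h,y_h)$, without its discount and divided by $2h$. Then
\[
K^h=\int_0^\infty e^{-\lambda n(t)h}K_t^h\,dt .
\]
Replacing $n(t)h$ by $t$ changes this integral only by a constant factor $1+O(h)$. We write $Q_t,Q_t^h,Q,Q^h$ for the corresponding measures on the half-line with the same mesh $a$. Thus $Q_t(x,y)=q_t(x,y)\mathbb B_t(x,y)$.

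\medskip\noindent\emph{Step 1: fixed duration on the half-line.}
Suppose that $x,y$ are not both ends, and that $x\wedge y\le\ell$. Put
\[
G_t(x,y)=t^{-\kappa}e^{-c|x-y|^2/t},
\]
where $\kappa=\frac12$ if both points are inner and $\kappa=1$ otherwise. The constant $c$ may decrease from line to line. In Steps 1 and 2, constants do not depend on $\lambda$.

Stirling's formula for $|j|\le n^{3/4}$ and Hoeffding's inequality for larger $|j|$ give
\begin{equation}\label{eq:llt}
|\mathsf p_n(j)-2g_n(j)|\le Cn^{-3/2}e^{-cj^2/n},\qquad n\ge1,\quad j\equiv n\pmod 2 .
\end{equation}
The mass of $Q_t^h$ is $\mathsf k_n(i,j)/(2\delta)$ when $\kappa=\frac12$, and $\mathsf k_n(i,j)/(2h)$ when $\kappa=1$. Moreover, $\delta(i\pm j)=(x\pm y)(1+O(\delta))+O(\delta)$. By \eqref{eq:llt} and the mean value theorem, for $t\ge4h$,
\[
|Q_t|+|Q_t^h|\le CG_t,\qquad\bigl||Q_t|-|Q^h_t|\bigr|\le C\delta(1+t^{-1/2})G_t .
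\]
The bound on $|Q_t|$ holds for all $t>0$.

Take $C_0$ large. If $t\le L$ and $|i-j|\le C_0\sqrt{nL}$, we apply Lemma~\ref{lem:bridge}. If $t>L$, we use $1\le\delta e^t$. If $|i-j|>C_0\sqrt{nL}$, halving $c$ extracts a factor $\delta$ from $G_t$. In all cases,
\begin{equation}\label{eq:halfline}
\|Q_t(x,y)-Q^h_t(x_h,y_h)\|\le C(\eps+\delta t^{-1/2})\,e^t\,G_t(x,y),\qquad t\ge4h .
\end{equation}

\medskip\noindent\emph{Step 2: bounded edges.}
For $x\in[0,\ell)$ and inner $y$, the method of images holds at the level of paths:
\begin{equation}\label{eq:images}
K_t(x,y)=\sum_{y'>0:\ \fold(y')=y}\fold'(y')\,\fold Q_t(x,y'),
\end{equation}
where $\fold'=\pm1$ is the derivative. Indeed, take a positive path that reaches $\ell$, and let $2^k\ell$ be the highest level of this form that it reaches. Reflect the path in that level after its first visit there. The result is positive and stays below $2^{k+1}\ell$. This involution preserves the measure and the folded path, and it reverses the sign of $\fold'$ at the final point. So only the paths that stay below $\ell$ contribute. Since $\ell\in a\mathbb Z$, the same identity holds for $K_t^h$.

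Every image satisfies $|x-y'|\ge|x-y|$, and $\sum_{y'}G_t(x,y')\le C(1+\sqrt t)G_t(x,y)$ with a smaller $c$ on the right. Time reversal changes $D$ by a factor of at most $2$, and the two ends play symmetric roles. Hence, whenever $x,y$ are not both ends and $t\ge4h$,
\begin{equation}\label{eq:fixed}
|K_t|+|K^h_t|\le CG_t,\qquad\|K_t-K_t^h\|\le C(\eps+\delta t^{-1/2})\,e^{2t}G_t .
\end{equation}
The first bound follows from domination by the half-line measures. For $K_t$ it holds for all $t>0$.

\medskip\noindent\emph{Step 3: integration over the duration.}
Let $\mathsf w(x,y)=\exp\bigl((\|\beta\|_\infty+1)|x-y|\bigr)$, and fix $\theta>0$ with $\theta(\|V\|_\infty+1)\le\frac12$. We have $\int\mathsf w\,G_t\,dy\le Ct^{1/2-\kappa}e^{Ct}$. For large $\lambda$ and small $h$, \eqref{eq:fixed} therefore gives, for every $x$, ends included,
\begin{align}
\int\mathsf w(x,y)\bigl(|K(x,y)|+|K^h(x_h,y_h)|\bigr)\,dy&\le\theta,\label{eq:small}\\
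\int\mathsf w(x,y)\,\|K(x,y)-K^h(x_h,y_h)\|\,dy&\le C\eps .\label{eq:integrated}
\end{align}
Durations below $4h$ contribute $O(\delta)$ to these integrals. When $x$ is an end, we have used $\delta\int_{4h}^\infty t^{-1}e^{-t}\,dt\le C\eps$. By time reversal, both bounds also hold with the arguments of the kernels exchanged. If $x,y$ are not both ends, we also have
\begin{equation}\label{eq:pointwise}
\mathsf w(x,y)\bigl(|K(x,y)|+|K^h(x_h,y_h)|\bigr)\le C .
\end{equation}
This follows from \eqref{eq:fixed}, unless one point is an end and $|x-y|\le1$. In that case both masses are at most $1$.

\medskip\noindent\emph{Step 4: crossings.}
By the Markov property, $K_t(0,\ell)=\int_0^\ell K_s(0,z)*K_{t-s}(z,\ell)\,dz$ for $0<s<t$. For $t\ge20h$, take $s=h\lfloor n(t)/2\rfloor$. Then
\[
K_t^h(0,\ell)=2\delta\sum_{j\equiv s/h\ (\mathrm{mod}\ 2)}K_s^h(0,aj)*K^h_{t-s}(aj,\ell),
\]
where $aj$ runs over inner points. Up to a factor $1+O(\delta)$, this is a Riemann sum whose cells cover the edge except for a set of length at most $2\delta$. By \eqref{eq:algebra} and \eqref{eq:fixed},
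\[
\|K_t(0,\ell)-K^h_t(0,\ell)\|\le C(\eps+\delta t^{-1/2})\,e^{2t}\,t^{-2}e^{-c/t}.
\]
Both masses are at most $Ct^{-2}e^{-c/t}$, and $K_t^h(0,\ell)=0$ for $t<20h$. Integration gives
\begin{equation}\label{eq:crossing}
|K(0,\ell)|+|K^h(0,\ell)|\le C,\qquad\|K(0,\ell)-K^h(0,\ell)\|\le C\eps .
\end{equation}

\medskip\noindent\emph{Step 5: first passage from a grid point.}
We show that, for $x=aj>0$,
\begin{equation}\label{eq:passage}
\mathsf w(x,0)\,\|Q(x,0)-Q^h(x,0)\|\le C\eps .
\end{equation}
For $x\ge1$, it is enough to integrate \eqref{eq:halfline}.

Let $x\le1$. Without the discount, both measures are probabilities. For a test function $F$, we may therefore integrate $\widetilde F=e^{-\lambda\zeta}F-F(\omega_0)$ against them, where $\omega_0$ is the path of duration zero at $0$. Split according to the value of $n=n(\zeta)\ge-1$. Its discrete probability is $\alpha_n=\mathsf k_n(j,0)$, which is zero for $n\le0$.

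Let $\alpha_n'=\int_{n\vee0}^{n+2}q_t(j,0)\,dt$. Since $x=\delta j(1+O(\delta))$, Brownian scaling shows that the continuous law of $n$ is within $C\delta$ of $(\alpha'_n)$ in total variation. By \eqref{eq:llt},
\[
|\alpha_n-\alpha_n'|\le Cj(n+2)^{-5/2}e^{-cj^2/(n+2)} .
\]
Given $n$, the mean of $|\widetilde F|$ under either law is at most $\min\{2,C\delta(n+2+j)\}$. Hence the mass that is not common to the two laws of $n$ contributes at most
\[
C\delta+C\delta\sum_nj(n+2+j)(n+2)^{-5/2}e^{-cj^2/(n+2)}\le C\delta .
\]
On the common mass, Lemma~\ref{lem:bridge} shows that the conditional means of $\widetilde F$ differ by at most $C\eps$, with two exceptions. If $nh>L$, both means are $-F(\omega_0)+O(\delta)$. The values of $n$ with $j>C_0\sqrt{nL}$ have total mass $O(\delta)$. This proves \eqref{eq:passage}.

By \eqref{eq:images}, and since $\sum_{x'}\mathsf w(x',0)^{-1}\le C$ over the images $x'$ of $x$, the bound \eqref{eq:passage} also holds with $K,K^h$ in place of $Q,Q^h$ for every inner grid point $x$.

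\medskip\noindent\emph{Step 6: the drift.}
For the cell $[aj,a(j+1)]$, define $\varpi_j$ and the increment of a grid function $\Phi_h$ by
\[
\varpi_j=2\sqrt{p_+(aj)\,p_-(a(j+1))},\qquad
\Phi_h(a(j+1))-\Phi_h(aj)=\frac12\log\frac{p_+(aj)}{p_-(a(j+1))}.
\]
The density of $K_\beta^h(x,y)$ with respect to $K^h(x,y)$ is $e^{\Phi_h(y)-\Phi_h(x)}$ times the product of the $\varpi_j$ over the steps. Since $\beta$ is bounded and Lipschitz, Taylor expansion gives
\begin{equation}\label{eq:gauge}
\Phi_h(y)-\Phi_h(x)=\Phi(y)-\Phi(x)+O(\delta|x-y|),\qquad
\frac{(1-\varpi_j)e^{-\lambda h}}\delta=\int_{aj}^{a(j+1)}V_h(z)\,dz .
\end{equation}
Here $V_h-V$ is constant on each cell and is $O(\delta)$. No continuity of $V$ is needed.

A path uses the cells adjacent to the ends at most twice. Replacing their weights $\varpi_j$ by $1$ changes the mass of each path by a factor $1+O(h)$. Since $|K^h_\beta(0,0)|\le1/\delta$, and the other measures in the lemma are shown below to have bounded mass, this costs $O(\delta)$ in total variation. We make this replacement.

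Let $\widetilde K$ and $\widetilde K^h$ denote $K_\beta$ and $K^h_\beta$ without the factors involving $\Phi$ and $\Phi_h$. Expanding $\exp(-\int V)$ and using the Markov property gives the Dyson series
\begin{equation}\label{eq:dyson}
\widetilde K(x,y)-K(x,y)=\sum_{k\ge1}(-1)^k\int K(x,z_1)*K(z_1,z_2)*\dots*K(z_k,y)\prod_{i=1}^kV(z_i)\,dz .
\end{equation}
Expanding the product of the factors $1+(\varpi_j-1)$ and using \eqref{eq:gauge} gives
\begin{multline}\label{eq:dyson-h}
\widetilde K^h(x,y)-K^h(x,y)\\
=\sum_{k\ge1}(-1)^k\int\operatorname{Av}\bigl[K^h(x,z_1')*\mathsf s_1*K^h(z_1'',z_2')*\dots*\mathsf s_k*K^h(z_k'',y)\bigr]\prod_{i=1}^kV_h(z_i)\,dz .
\end{multline}
In \eqref{eq:dyson-h}, each $z_i$ ranges over the cells that are not adjacent to an end. The measure $\mathsf s_i$ is the unit mass at a step from $z_i'$ to $z_i''$ across the cell of $z_i$, and $\operatorname{Av}$ averages over the $2^k$ choices of directions.

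We compare the $k$th terms after multiplication by $\mathsf w(x,y)$. Here $x$ is a grid point, and $y$ is either an end or an integration variable. In the second case the discrete kernel is evaluated at $y_h$. Note that $\mathsf w(x,y)\le\mathsf w(x,z_1)\cdots\mathsf w(z_k,y)$.

By \eqref{eq:small} and \eqref{eq:pointwise}, each of the two terms has weighted total variation at most $C2^{-k}$. By the same bounds, each of the following changes costs at most $Ck\delta2^{-k}$: deleting the steps $\mathsf s_i$, replacing $V_h$ by $V$, and removing the cells adjacent to the ends from the integral in \eqref{eq:dyson}.

Then replace the $k+1$ kernels one at a time, using \eqref{eq:algebra}.
\begin{itemize}
\item If $y$ is integrated, apply \eqref{eq:small} or \eqref{eq:integrated} successively to $y,z_k,\dots,z_1$.
\item If $y$ is an end and the difference is not in the last kernel, bound the last kernel by \eqref{eq:pointwise} and integrate $z_k,\dots,z_1$.
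\item If $y$ is an end and the difference is in the last kernel, bound the first kernel by \eqref{eq:pointwise} and integrate $z_1,\dots,z_k$.
\end{itemize}
The $k$th terms thus differ by at most $Ck\eps2^{-k}$. Consequently, the series \eqref{eq:dyson} and \eqref{eq:dyson-h} have weighted total variation at most $C$, and their weighted difference for $\|\cdot\|$ is at most $C\eps$.

By \eqref{eq:gauge}, the factors $e^{\Phi(y)-\Phi(x)}$ and $e^{\Phi_h(y_h)-\Phi_h(x)}$ are at most $C\mathsf w(x,y)$ and differ by at most $C\delta\,\mathsf w(x,y)$. Together with \eqref{eq:crossing} and \eqref{eq:passage}, this proves the lemma for $K_\beta(0,\ell)$ and $K_\beta(x,0)$. For $E(0)$ and $E(x)$ we use \eqref{eq:integrated} instead. The sum defining $E^h$ differs from the corresponding integral by $O(\delta)$ in total variation, by \eqref{eq:small} and \eqref{eq:pointwise}.

Finally, decompose a half-line excursion at its first visit to $\ell$. This gives
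\[
K_\beta(0,0)-N=\bigl(\widetilde K(0,0)-K(0,0)\bigr)-K(0,\ell)*\fold Q(\ell,0),
\]
and the same identity holds for the chain. The first term is the series just estimated. The second is controlled by \eqref{eq:crossing} and \eqref{eq:passage}.
\end{proof}

\end{document}
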